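# Controlling a Markov Decision Process through an Abrupt Change with a Limited Number of Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Markov decision process (MDP) whose transition kernel changes at a hidden geometric time of mean $1/\rho$, and ask what is lost when the controller may switch policies at most $k$ times. For unichain models with a detectable change, we determine the optimal regret up to an additive constant, uniformly in $k$. The loss relative to unrestricted control is an explicit multiple of the $\lceil k/2\rceil$-fold iterated logarithm of $1/\rho$. When the post-change policy is also informative, one switch incurs asymptotically twice the optimal regret, three switches attain it to first order, and $2\log^*(1/\rho)+O(1)$ switches are necessary and sufficient to come within any fixed tolerance of it.

## 1 Introduction

A common way to operate a system whose dynamics may change is to run the controller designed for the original dynamics, watch the state for evidence of a change, and then hand over to a second controller. Dahlin, Bose and Veeravalli [DBV22] studied this design for finite MDPs. They measured regret against a controller that observes the mode, approximated that regret by a quickest change detection (QCD) cost, and showed that state-dependent thresholds minimize the approximation. Their design is much cheaper than solving the underlying partially observed MDP (POMDP).

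In that design the handover is irreversible. A false alarm leaves the wrong controller in place until the change arrives, so its penalty is proportional to the mean change time $1/\rho$. The POMDP controller, in contrast, may change its mind at every step. We ask about the range between the two: *what is each additional switch worth, and how many switches does it take to match the POMDP?* The question matters whenever each reconfiguration consumes a limited resource. We formulate it in Section 2 and give an exact expression for the regret in Section 3.

Our main result (Theorem 1 in Section 4) shows that each additional pair of switches replaces the excess regret by its logarithm. With one, three and five switches, the excess over the POMDP optimum is the same explicit constant times
$$\log(1/\rho),\qquad \log\log(1/\rho),\qquad \log\log\log(1/\rho),$$
respectively, up to a bounded error. The pattern continues until the iterated logarithm is of order one. Beyond that point the excess decays geometrically, provided that the post-change policy is informative (Theorem 2). In Section 5, we reduce the design for a fixed budget to a single QCD problem. We also show that the rule of [DBV22] is within a constant of the best single-switch controller, with no fast-mixing assumption. Section 6 contains examples.

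Bayesian QCD goes back to Shiryaev [Shi07]. See [Yak94] for Markovian data and [TV05, FT16] for the asymptotic theory of a single alarm. For a slowly switching hidden chain, the error rate of the unrestricted filter was found to first order in [KZ96]. Repeated alarms or inspections that each carry a fee, with no cap on their number, are treated in [BL09, Gap10, MUZ19, DGZ22]. In stationary bandit problems, committing irreversibly after uniform exploration costs a factor of two [GKL16], switching budgets change the exponent of the regret [SX19], and $\log^*$ rounds of adaptivity appear in best-arm identification [AAAK17]. To our knowledge, the effect of a hard switching budget has not been determined for the change-point problem, even with independent observations and no control.

Besides [DBV22], the nearest work is that of Banerjee, Liu and How [BLH17]. Their two-threshold strategy enters a probing phase that can end in either a commitment or a return to the original policy, and they demonstrate its benefit numerically. Our controller borrows this structure. What we add is a schedule of thresholds that rises after each retraction, together with a matching lower bound over all controllers. Section 7 concludes, and all proofs are in the appendices.

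## 2 Formulating the Budgeted Controller Switching Problem

Let $\mathbb X$ and $\mathbb U$ be finite state and action spaces. The change point satisfies $\mathbb P\{\Gamma=t\}=\rho(1-\rho)^{t-1}$ for $t\ge1$. The mode is $\Theta_t=1$ for $t<\Gamma$ and $\Theta_t=2$ for $t\ge\Gamma$. At time $t$, the action $U_t$ costs $c_{\Theta_t}(X_t,U_t)$, and $X_{t+1}$ is drawn from $P_{\Theta_t}(\cdot|X_t,U_t)$. Only the states are observed. The formulation in [DBV22] has $c_1=c_2$.

Let $\Pi$ be the set of maps from $\mathbb X$ to $\mathbb U$, which we call *policies*. Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ and an independent random seed. A *controller* is an adapted sequence $D_t\in\Pi$, and it applies $U_t=D_t(X_t)$.

**Assumption 1.** For every $(x,u)$, the laws $P_1(\cdot|x,u)$ and $P_2(\cdot|x,u)$ have the same support. Every policy induces a chain with a single recurrent class.

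Write $\langle f\rangle_{\pi|i}$ for the stationary mean of $f(X,\pi(X))$ under policy $\pi$ in mode $i$. We use the following standard fact [Put94, Section 8.4]. In a finite unichain MDP, the average-cost optimality equation has a solution, and its constant term is the least stationary mean cost of any policy. Thus there are $g_i\in\mathbb R$ and $h_i:\mathbb X\to\mathbb R$ for which the *gaps*
$$a_i(x,u):=c_i(x,u)+P_ih_i(x,u)-h_i(x)-g_i \tag{1}$$
satisfy $\min_u a_i(x,u)=0$. Here $P_ih(x,u)=\sum_{x'}P_i(x'|x,u)h(x')$. Define the information numbers
$$I(x,u):=\mathrm{KL}\big(P_2(\cdot|x,u)\,\|\,P_1(\cdot|x,u)\big),\qquad I_\pi:=\langle I\rangle_{\pi|2}.$$

**Assumption 2.** For each $i$ and $x$, the gap $a_i(x,\cdot)$ vanishes at exactly one action, denoted $\pi_i(x)$. Moreover, $\delta_{\rm D}:=\langle a_2\rangle_{\pi_1|2}>0$ and $I_{\pi_1}>0$.

The last two conditions say that the change matters and that it can be seen while running $\pi_1$. Both assumptions are in force throughout.

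Set $D_{-1}=\pi_1$. A *switch* is a time $t\ge0$ with $D_t\ne D_{t-1}$. Let $\mathcal S_k$ be the set of controllers that almost surely make at most $k$ switches. The controllers of [DBV22] lie in $\mathcal S_1$, while $\mathcal S_\infty$ realizes every history-dependent strategy for the POMDP. Switches may be to any policy, not only to $\pi_1$ or $\pi_2$.

## 3 Defining the Regret

Let $X'_t$ be the state under the mode-observing controller, which uses $\pi_{\Theta_t}$ and starts from $X'_0=X_0$. As in [DBV22], the regret is
$$\mathcal R(D):=\mathbb E\sum_{t\ge0}\gamma^t\big[c_{\Theta_t}(X_t,U_t)-c_{\Theta_t}(X'_t,\pi_{\Theta_t}(X'_t))\big],\qquad \mathcal R_k:=\inf_{D\in\mathcal S_k}\mathcal R(D).$$

We take $\rho$ sufficiently small and allow any discount factor $\gamma\in[1-\rho,1)$, so that discounting does not hide the change. Then
$$w:=\mathbb E\,\gamma^\Gamma=\frac{\gamma\rho}{1-\gamma(1-\rho)}\in[1/3,1],$$
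and $w\to1$ in the undiscounted limit. The letter $K$ denotes a positive constant that may change from line to line. Such constants, and those implied by $O(\cdot)$, depend only on $(P_1,P_2,c_1,c_2)$. In particular, they do not depend on $\rho$, $\gamma$, $k$ or $X_0$.

**Proposition 1.** *There are functions $\hat a_i$ with $|\hat a_i-a_i|\le K\rho\,a_i$ such that every controller satisfies*
$$\mathcal R(D)=\mathbb E\sum_{t\ge0}\gamma^t\,\hat a_{\Theta_t}(X_t,U_t). \tag{2}$$

This is the usual performance-difference identity, and it takes the place of a mixing approximation. The proof, in Appendix 8.1, also shows that $\pi_i$ is the discount-optimal policy for mode $i$. Our benchmark is therefore the same as that of [DBV22].

Let $p_t:=\mathbb P\{\Gamma\le t\,|\,\mathcal F_t\}$. Denote the posterior odds by $R_t:=p_t/(1-p_t)$, and put $Z_t:=\log R_t$. Bayes' rule gives
$$R_{t+1}=\frac{R_t\Lambda_{t+1}+\rho}{1-\rho},\qquad \Lambda_{t+1}:=\frac{P_2(X_{t+1}|X_t,U_t)}{P_1(X_{t+1}|X_t,U_t)}. \tag{3}$$

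## 4 Optimal Regret under a Switching Budget

Two constants govern the regret:
$$C:=\frac{\delta_{\rm D}}{I_{\pi_1}},\qquad C_*:=\min_{\pi:\,I_\pi>0}\frac{\langle a_2\rangle_{\pi|2}}{I_\pi}\in[0,C].$$
The first is the post-change price of a unit of information under $\pi_1$. The second is the lowest such price under any policy. Let $\pi_*$ attain the minimum. If $I_{\pi_2}>0$, then $C_*=0$ and we take $\pi_*=\pi_2$.

Define the iterated logarithms
$$\ell_0:=1/\rho,\qquad \ell_{j+1}:=\max\{2,\log\ell_j\},\qquad L:=\ell_1=\log(1/\rho),$$
and set $\ell_\infty:=2$. As usual, $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$.

The *$m$-stage ladder* uses the thresholds $b_j:=\ell_{m+1-j}$, which increase from $b_1=\ell_m$ to $b_m=L$. Stage $j$ has two phases.

1. *Wait.* Use $\pi_1$ until $Z_t\ge b_j$.
2. *Alarm.* Use $\pi_*$ as long as $0<Z_t<L$. If $Z_t\ge L$, commit to $\pi_2$ forever. If $Z_t\le0$, retract the alarm and begin stage $j+1$.

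The alarm of stage $m$ is an immediate commitment. Hence the ladder makes at most $2m-1$ switches.

**Theorem 1.** *Uniformly over $k\in\{1,2,\dots,\infty\}$,*
$$\mathcal R_k=w\Big[(C+C_*)\log\frac1\rho+(C-C_*)\,\ell_{\lceil k/2\rceil}\Big]+O(1). \tag{4}$$
*For finite $k$, the $\lceil k/2\rceil$-stage ladder attains this value.*

In particular, $\mathcal R_1=2wCL+O(1)$. If $I_{\pi_2}>0$, then $\mathcal R_1/\mathcal R_\infty\to2$ and $\mathcal R_3/\mathcal R_\infty\to1$ as $\rho\to0$.

The intuition is simplest when $C_*=0$ and $w=1$. A first threshold $b$ adds a delay cost $Cb$. With probability about $e^{-b}$ the alarm is false, and retracting it leaves two fewer switches. This suggests that the excess regret $E_m$ with $m$ alarms obeys
$$E_m\approx\min_b\{Cb+e^{-b}E_{m-1}\}\approx C\log E_{m-1}.$$
The main cost of a false alarm is thus the caution that it forces later on.

The proof, in Appendix 8.3, must also rule out controllers that probe before the change or move among many policies. It must do so without losing a constant at each switch. We use a potential that is piecewise linear in $Z_t$, with a kink whose position depends on the remaining budget.

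The two ingredients of the leading term in (4) are familiar. Raising the odds from $\rho$ to $1$ costs $CL$, as in [KZ96]. Raising them from $1$ to $1/\rho$ costs $C_*L$, as in adaptive control with a fixed unknown model [GL97]. The content of Theorem 1 lies in the dependence on $k$ and in the bounded remainder. The next result, proved in Appendix 8.4, describes what happens once the iterated logarithm is exhausted.

**Theorem 2.** *Suppose that $I_{\pi_2}>0$. There is $\theta\in(0,1)$, depending only on the model, such that*
$$0\le\mathcal R_k-\mathcal R_\infty\le K\,\theta^{\,k-2\log^*(1/\rho)}\qquad\text{for all }k\ge2\log^*(1/\rho). \tag{5}$$
*For each fixed $\xi>0$, the least $k\ge1$ with $\mathcal R_k\le\mathcal R_\infty+\xi$ is $2\log^*(1/\rho)+O_\xi(1)$.*

## 5 Reducing the Design to a QCD Problem

The ladder ignores the state when it sets its thresholds, which is harmless up to a constant. State-dependent thresholds remove that constant. For the system run under $\pi_1$ and a false-alarm penalty $\kappa>0$, define
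$$\mathcal Q(\kappa):=\inf_\tau\ \mathbb E\Big[\sum_{t=\Gamma}^{\tau-1}\gamma^ta_2(X_t,\pi_1(X_t))+\kappa\,\gamma^\tau\mathbb 1_{\tau<\Gamma}\Big]. \tag{6}$$
The Bellman equation of this stopping problem is
$$V(p,x)=\min\big\{\kappa(1-p),\ p\,a_2(x,\pi_1(x))+\gamma\,\mathbb E[V(p_{t+1},X_{t+1})\mid p_t=p,X_t=x]\big\}.$$
The function $V(\cdot,x)$ is an infimum of affine functions, hence concave, and $V(1,x)=0$. As in [Yak94, DBV22], an optimal rule therefore has the form $\tau^\circ=\inf\{t:p_t\ge p^\circ(X_t)\}$.

**Theorem 3.** *Suppose that $I_{\pi_2}>0$ and that $X_0$ is recurrent under $\pi_1$. Fix $k\ge3$, and set $m=\lceil k/2\rceil$ and $\kappa=wC(L+\ell_{m-1})$. As $\rho\to0$,*
$$\mathcal R_k=\mathcal Q(\kappa)+O(\ell_m/\ell_{m-1})=\mathcal Q(\kappa)+o(1).$$
*This value is attained by switching to $\pi_2$ at $\tau^\circ$, and starting the $(m-1)$-stage ladder if the odds later fall to $1/\ell_{m-1}$ or below.*

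Thus only the first alarm needs fine tuning. Moreover, $\mathcal R_{2m-1}-\mathcal R_{2m}\to0$ for every fixed $m\ge2$.

We can also assess the rule proposed in [DBV22]. With $\delta_{\rm FA}:=\langle a_1\rangle_{\pi_2|1}$, their approximate regret is
$$\widetilde{\mathcal R}(\tau)=\delta_{\rm FA}\,\mathbb E(\Gamma-\tau)_++\delta_{\rm D}\,\mathbb E(\tau-\Gamma)_+.$$

**Proposition 2.** *If $\tau^\star$ minimizes $\widetilde{\mathcal R}$, then switching from $\pi_1$ to $\pi_2$ at $\tau^\star$ has true regret $\mathcal R_1+O(1)$.*

For any fixed model, the fast-mixing approximation therefore costs only a constant. The restriction to one switch costs $w(C-C_*)\log(1/\rho)+O(1)$. Theorem 3 and Proposition 2 are proved in Appendix 8.5.

## 6 Examples

### 6.1 Change Detection with Retractable Alarms

Let $P_i(\cdot|x,u)=f_i$, where $f_1\ne f_2$ have the same support. Let $U_t\in\{1,2\}$ be a guess of the mode, with $c_i(x,u)=\mathbb 1_{u\ne i}$. Then $C=1/\mathrm{KL}(f_2\|f_1)$ and $C_*=0$. If the guess may change at most $k$ times, the least expected discounted number of wrong guesses is
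$$\frac{w\,(L+\ell_{\lceil k/2\rceil})}{\mathrm{KL}(f_2\|f_1)}+O(1).$$
The iterated logarithm is thus already present with independent observations.

### 6.2 A Two-State Machine

Let $\mathbb X=\{0,1\}$ and $c_1(x,u)=c_2(x,u)=x$. Suppose that the probability of moving to state $1$ depends only on the action and the mode. Its values in modes $(1,2)$ are $(1/3,2/3)$ for a *nominal* action, $(2/3,1/3)$ for a *reversed* action, $(1/2,1/2)$ for a *safe* action, and $(0.9,0.6)$ for a *probe*. Here $h_i(x)=x$, so the gaps are differences of these probabilities. Theorem 1 gives the following, with coefficients rounded.

| Available actions | $C$ | $C_*$ | $\mathcal R_k/w$, up to $O(1)$ |
|---|---|---|---|
| nominal, reversed | 1.443 | 0 | $1.443L+1.443\,\ell_{\lceil k/2\rceil}$ |
| nominal, safe, probe | 0.721 | 0.321 | $1.043L+0.400\,\ell_{\lceil k/2\rceil}$ |
| nominal, safe | 0.721 | 0.721 | $1.443L$ |

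In the last row, the safe action provides no evidence on which to retract an alarm. One switch is then within a constant of optimal.

## 7 Conclusions

We determined the regret of controlling an MDP through an abrupt change under every switching budget, up to an additive constant. Each retraction takes one more logarithm of the excess regret, and a simple ladder of thresholds achieves this.

Several questions remain. First, our analysis excludes changes that are invisible under $\pi_1$, and Theorems 2 and 3 also require $\pi_2$ to be informative. Second, we have not tracked how the additive constants depend on the model. Third, it would be interesting to know how a common budget should be shared among several successive changes, and whether the same law holds without a prior on the change point.

## References

[AAAK17] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Conference on Learning Theory*, 2017.

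[BL09] E. Bayraktar and M. Ludkovski. Sequential tracking of a hidden Markov chain using point process observations. *Stochastic Processes and their Applications*, 119(6):1792–1822, 2009.

[BLH17] T. Banerjee, M. Liu, and J. P. How. Quickest change detection approach to optimal control in Markov decision processes with model changes. *American Control Conference*, 399–405, 2017.

[DBV22] N. Dahlin, S. Bose, and V. V. Veeravalli. Controlling a Markov decision process with an abrupt change in the transition kernel. arXiv:2210.04098, 2022.

[DGZ22] T. De Angelis, J. Garg, and Q. Zhou. A quickest detection problem with false negatives. arXiv:2210.01844, 2022.

[FT16] C.-D. Fuh and A. G. Tartakovsky. Asymptotic Bayesian theory of quickest change detection for hidden Markov models. arXiv:1607.00624, 2016.

[Gap10] P. V. Gapeev. Two switching multiple disorder problems for Brownian motions. arXiv:1011.0174, 2010.

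[GKL16] A. Garivier, E. Kaufmann, and T. Lattimore. On explore-then-commit strategies. *Advances in Neural Information Processing Systems*, 2016.

[GL97] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3):715–743, 1997.

[KZ96] R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications*, 63(1):1–10, 1996.

[MUZ19] A. Muravlev, M. Urusov, and M. Zhitlukhin. Sequential tracking of an unobservable two-state Markov process under Brownian noise. arXiv:1908.01162, 2019.

[Put94] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[Shi07] A. N. Shiryaev. *Optimal Stopping Rules*. Springer, 2007.

[SX19] D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

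[TV05] A. G. Tartakovsky and V. V. Veeravalli. General asymptotic Bayesian theory of quickest change detection. *Theory of Probability and Its Applications*, 49(3):458–497, 2005.

[Yak94] B. Yakir. Optimal detection of a change in distribution when the observations form a Markov chain with a finite state space. In *Change-Point Problems*, IMS Lecture Notes–Monograph Series 23, 346–358, 1994.

## 8 Appendices

To restart the problem at stopping times, we allow *general starts*. In a general start, $\mathbb P\{\Gamma=0\}=p_0$ with $R_0\in\{0\}\cup[\rho,\infty)$, and $\Gamma$ has the original law given $\Gamma\ge1$. The constant $w$ keeps its original value. We abbreviate $A:=C-C_*$ and $a_{i,t}:=a_i(X_t,U_t)$, and we set $\gamma^\infty:=0$.

### 8.1 Proof of Proposition 1

Let $W_i(x)$ be the discounted cost of the mode-observing controller from state $x$ in mode $i$. With $\beta=\gamma(1-\rho)$, define
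$$\hat a_2:=c_2+\gamma P_2W_2-W_2,\qquad \hat a_1:=c_1+P_1(\beta W_1+\gamma\rho W_2)-W_1.$$
Then $\hat a_i(x,\pi_i(x))=0$. Telescoping $\mathbb E[\gamma^tW_{\Theta_t}(X_t)]$ gives (2), for general starts as well.

Let $Q_i$ be the transition matrix of $\pi_i$ in mode $i$, and write $\operatorname{sp}f=\max f-\min f$. Since $Q_i$ is unichain, any $f$ equals a constant plus $(\mathrm{Id}-Q_i)y$, with $\|y\|_\infty\le K\operatorname{sp}f$. For $s\in[0,1)$,
$$(\mathrm{Id}-sQ_i)^{-1}(\mathrm{Id}-Q_i)y=y-(1-s)(\mathrm{Id}-sQ_i)^{-1}Q_iy$$
has norm at most $2\|y\|_\infty$. Hence $\operatorname{sp}\big((\mathrm{Id}-sQ_i)^{-1}f\big)\le K\operatorname{sp}f$, uniformly in $s$. By (1),
$$(\mathrm{Id}-\gamma Q_2)(W_2-h_2)=g_2-(1-\gamma)Q_2h_2,$$
$$(\mathrm{Id}-\beta Q_1)(W_1-h_1)=g_1-(1-\beta)Q_1h_1+\gamma\rho\,Q_1W_2.$$
Applying the bound to these equations in turn gives $\operatorname{sp}(W_i-h_i)\le K\rho$.

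Both $\hat a_i$ and $a_i$ vanish at $u=\pi_i(x)$. Therefore
$$(\hat a_i-a_i)(x,u)=P_iy_i(x,u)-P_iy_i(x,\pi_i(x)),$$
where $y_2=\gamma W_2-h_2$ and $y_1=\beta W_1+\gamma\rho W_2-h_1$ have span at most $K\rho$. The claim follows because $a_i(x,u)\ge1/K$ for $u\ne\pi_i(x)$.

Finally, $\hat a_2\ge0$ says that $\pi_2$ is discount-optimal in mode 2. The same argument applies to $\pi_1$ when the mode is fixed at 1. ∎

### 8.2 Preliminaries

Define the pre-change, post-change and total gap costs
$$G_1:=\mathbb E\sum_{t<\Gamma}\gamma^ta_{1,t},\qquad G_2:=\mathbb E\sum_{t\ge\Gamma}\gamma^ta_{2,t},\qquad G:=G_1+G_2.$$
By Proposition 1, $\mathcal R=(1+O(\rho))G$. All values of interest are $O(L)$, so we may work with $G$ at an error of $O(\rho L)$.

Let $\Pi_i:=\{\pi:\langle a_i\rangle_{\pi|i}=0\}$. A policy in $\Pi_i$ agrees with $\pi_i$ on its own recurrent class, which must then be the recurrent class $\mathbb X_i$ of $\pi_i$. Conversely, every policy that agrees with $\pi_i$ on $\mathbb X_i$ lies in $\Pi_i$. Recurrent classes do not depend on the mode. Thus $\delta_{\rm D}>0$ implies $\Pi_1\cap\Pi_2=\emptyset$, and in particular $\delta_{\rm FA}>0$.

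**The posterior.** We have $R_t\ge\rho$ whenever $t\ge1$ or $t\ge\Gamma$. If $R_t\ge\rho$, then (3) gives
$$0\le Z_{t+1}-Z_t-\log\Lambda_{t+1}\le K\rho(1+1/R_t),\qquad |Z_{t+1}-Z_t|\le K. \tag{7}$$
Let $\sigma$ be an $\mathcal F$-stopping time and let $Y\ge0$ be $\mathcal F_\sigma$-measurable. The definition of $R_\sigma$ and the memoryless property give
$$\mathbb E[Y;\Gamma\le\sigma<\infty]=\mathbb E[YR_\sigma;\sigma<\Gamma],\qquad \mathbb E[\gamma^\Gamma;\sigma<\Gamma]=w\,\mathbb E[\gamma^\sigma;\sigma<\Gamma]. \tag{8}$$

**Wald's identity.** Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\Gamma$. Let $S\le T$ be $\mathcal G$-stopping times with $(D_t,\Theta_t)=(\pi,i)$ on $[S,T)$. Suppose that a fixed function $f(x,u,x')$ has stationary mean zero under $(\pi,i)$. Poisson's equation writes $f(X_t,U_t,X_{t+1})$ as $y(X_t)-y(X_{t+1})$ plus a bounded martingale difference. Summation by parts then yields
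$$\Big|\mathbb E\Big[\sum_{t=S}^{T-1}s^{t-S}f(X_t,U_t,X_{t+1})\,\Big|\,\mathcal G_S\Big]\Big|\le K. \tag{9}$$
This holds for $s\in(0,1)$, and for $s=1$ when $T-S$ has finite conditional mean. We record two consequences for policies with $I_\pi>0$.

First, let $i=2$, and suppose that $Z_t$ stays below some fixed level on $[S,T)$. The stationary mean of $\log\Lambda$ is $I_\pi$. Applying (7) and (9) to truncations of $T$ shows that $T-S$ has finite conditional mean. Taking $f=a_2-(\langle a_2\rangle_{\pi|2}/I_\pi)\log\Lambda$ then gives
$$\mathbb E\Big[\sum_{t=S}^{T-1}a_{2,t}\,\Big|\,\mathcal G_S\Big]\le\frac{\langle a_2\rangle_{\pi|2}}{I_\pi}\,\mathbb E[Z_T-Z_S\mid\mathcal G_S]+K. \tag{10}$$

Second, let $i=1$ and $Z_S\ge0$, and suppose that $Z_t>-z$ on $[S,T)$, where $0\le z\le\log L$. The stationary mean of $\log\Lambda$ is now strictly negative, and the error in (7) is at most $K\rho(1+L)$. The same argument gives
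$$\mathbb E[T-S\mid\mathcal G_S]\le K(1+z+Z_S). \tag{11}$$

### 8.3 Proof of Theorem 1

The proof has five steps.

(a) We bound the cost of the ladder.

(b) We show that any competitive controller has odds of order $\rho$ when the change occurs.

(c) We construct a potential for the post-change cost.

(d) We deduce the lower bound without a budget.

(e) We account for the budget.

#### • Step (a). Bounding the cost of the ladder

We show that, from any general start and for every $m$, the ladder satisfies
$$G\le\mathbb E\big[\gamma^\Gamma\big(C(-Z_\Gamma)_++C_*L+A\ell_m\big)\big]+K. \tag{12}$$
Since $Z_\Gamma\ge-L$, this gives the upper bound in (4). For $k=\infty$, take any $m$ with $\ell_m=2$.

Let $\sigma_j$ and $\eta_j$ be the times of the $j$th alarm and retraction, and let $\tau$ be the time of commitment. Let $q_j$ be the probability of reaching stage $j$. We have $1-p_t\ge1/2$ at a retraction, and $1-p_t\le e^{-b_j}$ at the $j$th alarm. Hence
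$$q_{j+1}\le2\,\mathbb P\{\eta_j<\Gamma\}\le2\,\mathbb P\{\sigma_j<\Gamma\}\le2e^{-b_j}q_j.$$
Because $b_j\ge2$ and $b_{j+1}\le e^{b_j}$, it follows that
$$\sum_jq_j\le2,\qquad \sum_{j\ge2}q_jb_j\le4. \tag{13}$$

Before the change, waiting is free. By (11), the pre-change cost of the $j$th alarm is at most
$$K\,\mathbb E\big[(1+Z_{\sigma_j})e^{-Z_{\sigma_j}};\sigma_j<\infty\big]\le Kq_j.$$
A premature commitment costs at most $K\,\mathbb P\{\tau<\Gamma\}/\rho\le K$. Thus $G_1\le K$.

After the change, cost accrues only on $[\Gamma,\tau)$. Bound $\gamma^t$ by $\gamma^\Gamma$ there, and apply (10) to each nonempty intersection of this interval with a phase. The resulting error terms total at most $K\sum_jq_j$. Increments of $Z$ are charged at rate $C_*$ in every phase, and at the additional rate $A$ in waiting phases.

The total increment over $[\Gamma,\tau)$ is at most $L+K+(-Z_\Gamma)_+$. The increment over the $j$th waiting phase is at most $b_j+K$, plus $(-Z_\Gamma)_+$ if that phase contains $\Gamma$. Adding these charges and using (13) proves (12).

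#### • Step (b). Bounding the odds at the change point

For the lower bounds we may assume that $G\le L^2$, since otherwise they are trivial. We show that, from any general start,
$$\mathbb E[\gamma^\Gamma(Z_\Gamma+L);\Gamma\ge1]\le K. \tag{14}$$

Define
$$M(x,x'):=P_1(x'|x,\pi_1(x))^{3/4}P_2(x'|x,\pi_1(x))^{1/4}.$$
By Hölder's inequality, $M$ is substochastic. Since $I_{\pi_1}>0$, some state in $\mathbb X_1$ has row sum below one, and that state is reachable from every state. Hence $\chi:=\sum_{n\ge0}M^n\mathbf 1$ is finite and $M\chi=\chi-\mathbf 1$.

Put $N_t:=R_t^{1/4}\chi(X_t)\mathbb 1_{t<\Gamma}$. We use (3), the subadditivity of $r\mapsto r^{1/4}$, and the bound $a_{1,t}\ge1/K$ when $U_t\ne\pi_1(X_t)$. These give
$$\mathbb EN_{t+1}\le\mathbb EN_t-\mathbb E[R_t^{1/4};t<\Gamma]+K\,\mathbb E[\rho^{1/4}+R_t^{1/4}a_{1,t};t<\Gamma].$$
Multiply by $\gamma^t$ and sum. Since $\mathbb EN_0\le K$,
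$$\mathbb E\sum_{t<\Gamma}\gamma^tR_t^{1/4}\le K\rho^{-3/4}+K\,\mathbb E\sum_{t<\Gamma}\gamma^tR_t^{1/4}a_{1,t}.$$
By (8) and the Cauchy–Schwarz inequality, $\mathbb E[R_t^{1/2};t<\Gamma]\le(1-\rho)^{t/2}$. Using $R^{1/4}\le\rho^{-1/2}+\rho^{1/2}R^{1/2}$, we bound the last term by $K\rho^{-1/2}(G_1+1)\le K\rho^{-3/4}$. Therefore
$$\mathbb E[\gamma^\Gamma R_{\Gamma-1}^{1/4};\Gamma\ge1]=\gamma\rho\,\mathbb E\sum_{t<\Gamma}\gamma^tR_t^{1/4}\le K\rho^{1/4}.$$
Now (14) follows from $R_\Gamma\le K(R_{\Gamma-1}+\rho)$ and $Z_\Gamma+L\le4(R_\Gamma/\rho)^{1/4}$.

#### • Step (c). Constructing the potential

Consider the MDP with kernel $P_2$ and cost $a_2-C_*I$. Its optimal average cost is zero, by the definition of $C_*$. The same is true for the cost $a_2-CI$ when the action on $\mathbb X_1$ is restricted to $\pi_1(x)$. The two optimality equations supply functions $v_*$ and $v$ with
$$v_*(x)\le(a_2-C_*I+P_2v_*)(x,u),\qquad v(x)\le(a_2-CI+P_2v)(x,u). \tag{15}$$
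The first inequality holds for all $(x,u)$. The second holds whenever $u=\pi(x)$ for some $\pi\in\Pi_1$. For all other pairs $a_1(x,u)>0$, so it holds after adding $Ka_1(x,u)$ to the right side. Subtract constants so that $v\le v_*\le0$.

Let $\varepsilon\in(0,1/6]$ be a constant, to be chosen in terms of the model. The numbered constants $K_0,K_1,K_2$ below do not depend on $\varepsilon$. Put $Y_t:=\log(R_t/\varepsilon)$. For $b\in[0,L]$, define
$$F_b(y,x):=\max\big\{0,\ \ C_*(L-y)+v_*(x),\ \ C_*(L-y)+A(b-y)+v(x)\big\}.$$
Since $v\le v_*\le0$,
$$0\le F_b-F_0\le A(b-y)_+\le Ae^{b-y},\qquad F_b\le C(L-y)_+\le Ce^{L-y}. \tag{16}$$
The third entry of the maximum gives
$$F_b(Y_\Gamma,X_\Gamma)\ge(C+C_*)L+Ab-C(Z_\Gamma+L)-K. \tag{17}$$

Let $\phi(y):=\log(1+e^{L-y})$. We claim that on $\{t\ge\Gamma\}$, whenever $b=0$ or $D_t\in\Pi_1$,
$$F_b(Y_t,X_t)-\gamma\,\mathbb E[F_b(Y_{t+1},X_{t+1})\mid\mathcal G_t]\le a_{2,t}\mathbb 1_{F_b(Y_t,X_t)>0}+e_t, \tag{18}$$
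where
$$e_t:=K_0\Big(\frac{\varepsilon a_{1,t}+\rho}{R_t}+\rho\,\phi(Y_t)\Big).$$

The claim is trivial if $F_b(Y_t,X_t)=0$. Otherwise $Y_t<L$. Let $f$ be the second entry of the maximum if that entry attains it at $(Y_t,X_t)$, and the third entry if not. In the latter case $Y_t<b$. By (7) and (15),
$$f(Y_t,X_t)-\mathbb E[f(Y_{t+1},X_{t+1})\mid\mathcal G_t]\le a_{2,t}+K\rho(1+1/R_t),$$
with an extra term $Ka_{1,t}$ only when $f$ is the third entry and $D_t\notin\Pi_1$. In that case $b=0$, so $R_t<\varepsilon$, and the extra term is at most $K\varepsilon a_{1,t}/R_t$. To finish, use $F_b\ge f$ together with
$$(1-\gamma)F_b(Y_{t+1},X_{t+1})\le K\rho(1+L-Y_t),\qquad 1\le1+L-Y_t\le3\phi(Y_t).$$
This proves (18).

We next sum the errors. Because $\Pi_1\cap\Pi_2=\emptyset$, the MDP with kernel $P_2$ and cost $a_1+a_2$ has positive optimal average cost. Its optimality equation yields an integer $d$, depending only on the model, such that every controller satisfies
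$$\mathbb E\Big[\sum_{s=t}^{t+d-1}(a_{1,s}+a_{2,s})\,\Big|\,\mathcal G_t\Big]\ge1\quad\text{on }\{t\ge\Gamma\}.$$
Since $|\phi'|\le\phi$, (7) gives $\gamma^t\phi(Y_t)\le K\gamma^s\phi(Y_s)$ for $t\le s<t+d$. Consequently,
$$\mathbb E\sum_{t\ge\Gamma}\gamma^t\phi(Y_t)\le K\,\mathbb E\sum_{s\ge\Gamma}\gamma^s\phi(Y_s)(a_{1,s}+a_{2,s})\le K_1\Big(\frac{\varepsilon}{\rho}G_1+LG_2\Big).$$
For the $a_1$ terms we used $\phi(Y_s)\le\varepsilon/(\rho R_s)$ and (8). For the $a_2$ terms we used $\phi(Y_s)\le3L$.

Also by (8), $\mathbb E\sum_{t\ge\Gamma}\gamma^t(\varepsilon a_{1,t}+\rho)/R_t\le\varepsilon G_1+1$. We require $\varepsilon K_0(1+K_1)\le1/2$. Since $\rho LG_2\le\rho L^3\le K$, we obtain
$$\mathbb E\sum_{t\ge\Gamma}\gamma^te_t\le\tfrac12G_1+K. \tag{19}$$

#### • Step (d). Proving the lower bound without a budget

Take $b=0$ in (18), multiply by $\gamma^t$, and sum over $t\ge\Gamma$. The sum telescopes because the potential is bounded. By (14), (17) and (19),
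$$(1-p_0)\,w(C+C_*)L-K\le\mathbb E\sum_{t\ge\Gamma}\gamma^ta_{2,t}\mathbb 1_{F_0(Y_t,X_t)>0}+\tfrac12G_1.$$
The right side is at most $G$. This proves the lower bound in (4) whenever $\ell_{\lceil k/2\rceil}=2$, including $k=\infty$.

If $C_*=0$, then $F_0(Y_t,X_t)>0$ forces $R_t<\varepsilon$. In that case we get the following sharper bound, valid from any general start whenever $G\le L^2$:
$$G\ge(1-p_0)\,wCL-K+\tfrac12G_1+\mathbb E\sum_{t\ge\Gamma}\gamma^ta_{2,t}\mathbb 1_{R_t\ge1/2}. \tag{20}$$

#### • Step (e). Accounting for the budget

Let $p_0=0$ and $\ell_m>2$. Then $m\le L$, and the ladder thresholds satisfy $b_{j+1}=e^{b_j}\ge2b_j$. We show that
$$G\ge w\big[(C+C_*)L+A\ell_m\big]-K \tag{21}$$
for every controller in $\mathcal S_{2m}$, which completes the proof of the theorem. For later use, we also prove (21) for controllers that begin with $D_{-1}\notin\Pi_1$ and make at most $2m+1$ switches.

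Define the alarms and retractions of such a controller by
$$\eta_0:=\inf\{t\ge-1:D_t\in\Pi_1\},$$
$$\sigma_j:=\inf\{t>\eta_{j-1}:D_t\notin\Pi_1\},\qquad \eta_j:=\inf\{t>\sigma_j:D_t\in\Pi_1\}.$$
In both cases, at most one switch remains after time $\sigma_m$. Put $\alpha_j:=\mathbb E[\gamma^{\sigma_j};\sigma_j<\Gamma]$.

Call $t$ *mismatched* if $D_t\notin\Pi_{\Theta_t}$. Consider any interval on which $(D_t,\Theta_t)$ is constant. By (9), its expected discounted gap cost is at least $1/K$ times its expected discounted number of mismatched times, minus $K$. We use this fact twice.

First, there are at most $2m+2$ such intervals before $\Gamma$. Hence
$$\mathbb E[\gamma^\Gamma;D_{\Gamma-1}\notin\Pi_1]=\gamma\rho\,\mathbb E\sum_{t<\Gamma}\gamma^t\mathbb 1_{D_t\notin\Pi_1}\le K\rho(G_1+m)\le K\rho L^2. \tag{22}$$

Second, we claim that a false $m$th alarm is expensive:
$$G_3:=\mathbb E\Big[\sum_{t\ge\sigma_m}\gamma^ta_{\Theta_t,t}\,;\ \sigma_m<\Gamma\Big]\ge\frac{\alpha_m}{K_2\,\rho}. \tag{23}$$
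To see this, condition on $\mathcal F_{\sigma_m}$ and on $\sigma_m<\Gamma$, and let $H=\lceil1/\rho\rceil$. With probability at least $1/K$, we have $H\le\Gamma-\sigma_m\le2H$. On that event, either all of $[\sigma_m,\sigma_m+H)$ is mismatched, or the last switch returns to $\Pi_1$ within that interval. In the second case, all of $[\Gamma,\Gamma+H)$ is mismatched. Now $\gamma^{3H}\ge1/K$, and there are at most three intervals of constancy from $\sigma_m$ on. This proves (23) for small $\rho$.

Let $B_t:=b_j$ if $\eta_{j-1}\le t<\sigma_j$ for some $j\le m$, and let $B_t:=0$ otherwise. Then (18) applies at time $t$ with $b=B_t$. We estimate
$$\Phi:=\mathbb E\big[\gamma^\Gamma F_{B_{\Gamma-1}}(Y_\Gamma,X_\Gamma);\Gamma\le\sigma_m\big]$$
from both sides.

For the upper bound, sum (18) over $\Gamma\le t<\sigma_m$ with weights $\gamma^t$. Replacing $B_{t-1}$ by $B_t$ lowers the potential only at an alarm. By (16), the drop at $\sigma_j$ is at most $A\varepsilon b_{j+1}/R_{\sigma_j}$ for $j<m$. The potential remaining at $\sigma_m$ is at most $C\varepsilon/(\rho R_{\sigma_m})$. Write $G_2':=\mathbb E\sum_{\Gamma\le t<\sigma_m}\gamma^ta_{2,t}$. Then (8) and (19) give
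$$\Phi\le G_2'+\tfrac12G_1+A\varepsilon\sum_{j<m}b_{j+1}\alpha_j+\frac{C\varepsilon}{\rho}\alpha_m+K. \tag{24}$$

For the lower bound, define
$$\underline B:=b_1+\tfrac12\sum_{j<m}b_{j+1}\mathbb 1_{\sigma_j<\Gamma}.$$
Since $b_{j+1}/2\le b_{j+1}-b_j$, we always have $\underline B\le L$. For the same reason, $B_{\Gamma-1}\ge\underline B$ on the event $\{\Gamma\le\sigma_m,\ D_{\Gamma-1}\in\Pi_1\}$. Apply (17) on this event, and use $(C+C_*)L+A\underline B\le2CL$ off it. With (8), (14) and (22), this yields
$$\Phi\ge w\big[(C+C_*)L+A\ell_m\big]+\frac{wA}{2}\sum_{j<m}b_{j+1}\alpha_j-2CL\alpha_m-K. \tag{25}$$

Since $\varepsilon\le1/6\le w/2$, the sum in (25) dominates the sum in (24). Our last requirement on $\varepsilon$ is $\varepsilon CK_2\le1/4$. For small $\rho$, (23) then gives $(C\varepsilon/\rho+2CL)\alpha_m\le G_3/2$. Comparing (24) with (25), we find
$$w\big[(C+C_*)L+A\ell_m\big]-K\le G_2'+\tfrac12(G_1+G_3).$$
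Both $G_2'+G_1$ and $G_2'+G_3$ are at most $G$. This proves (21) and Theorem 1. ∎

### 8.4 Proof of Theorem 2

Here $C_*=0$. By Proposition 1, the unrestricted problem is a discounted MDP with state $(p_t,X_t)$, bounded costs and finitely many actions. It therefore has an optimal stationary rule $U_t=u^\star(p_t,X_t)$.

Let $m^\star:=\log^*(1/\rho)$, so that $\ell_{m^\star}=2$. Since $p_0(-Z_0)_+\le1$, (12) bounds the cost of the $m^\star$-stage ladder by $(1-p_0)wCL+K$. Comparing this with (20) gives two facts that hold from every general start.

(i) The regret of this ladder exceeds that of $u^\star$ by at most $K$.

(ii) Under $u^\star$, we have $G_1\le K$ and $\mathbb E\sum_{t\ge\Gamma}\gamma^ta_{2,t}\mathbb 1_{R_t\ge1/2}\le K$.

We now implement $u^\star$ with few switches. Keep a flag $f_t\in\{1,2\}$, with $f_{-1}=1$. Set it to $2$ when $p_t\ge2/3$, set it to $1$ when $p_t\le1/3$, and otherwise leave it unchanged. Let $D_t$ be $\pi_{f_t}$, modified at the state $X_t$ if necessary so that it plays $u^\star(p_t,X_t)$. Call $t$ *irregular* if the flag changes at $t$ or a modification is needed. A switch at time $t$ requires $t$ or $t-1$ to be irregular.

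The expected discounted number of irregular times is at most a constant $K_3$, from every general start and either initial flag. Indeed, there are three kinds of such times.

- Flag changes have bounded expected number, by Doob's upcrossing inequality for the submartingale $p_t$.
- A modification with flag $1$ has $1-p_t>1/3$ and $a_{1,t}\ge1/K$. The first bound in (ii) controls these.
- A modification with flag $2$ has $p_t>1/3$, hence $R_t>1/2$, and $a_{2,t}\ge1/K$. The second bound in (ii) controls these.

Let $T_n$ be the $n$th irregular time. Then $n\,\mathbb E\gamma^{T_n}\le K_3$. With $n_0=\lceil2K_3\rceil$, the strong Markov property gives $\mathbb E\gamma^{T_n}\le2^{-\lfloor n/n_0\rfloor}$.

Follow this implementation before $T_n$, and start the $m^\star$-stage ladder at $T_n$. The resulting controller makes at most $2(n-1)+2m^\star$ switches. By (2) and (i), its regret is at most $\mathcal R_\infty+K\,\mathbb E\gamma^{T_n}$. Taking $n=\lfloor k/2\rfloor-m^\star+1$ proves (5), and shows that $2m^\star+O_\xi(1)$ switches suffice.

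Conversely, if $\mathcal R_k\le\mathcal R_\infty+\xi$, then Theorem 1 gives $\ell_{\lceil k/2\rceil}\le K(1+\xi)$. Hence $m^\star\le\lceil k/2\rceil+\log^*(K(1+\xi))$. ∎

### 8.5 Proofs of Theorem 3 and Proposition 2

Both proofs rely on a lower bound for the optimal thresholds.

**Lemma 4.** *Consider problem (6), or its variant with $\gamma=w=1$ and constant delay cost $\delta_{\rm D}$. Let $\kappa=wC(L+n)$, where $n$ exceeds a sufficiently large constant. Then every optimal stopping time satisfies $R_\tau\ge n/K$ almost surely on $\{\tau<\infty\}$. In particular, $\mathbb P\{\tau<\Gamma\}\le K/n$.*

*Proof.* Suppose that the rule stops with posterior $p$ and odds $r<n$. Restart the clock, and consider continuing instead until $\sigma:=\inf\{t:R_t\ge n\}$. Put $\alpha:=\mathbb E[\gamma^\sigma;\sigma<\Gamma]\le1/n$. By (8), $\mathbb E[\gamma^\Gamma;1\le\Gamma\le\sigma]=w(1-p-\alpha)$.

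Inequality (10) holds for either delay cost, as the two have the same stationary mean. The cost of continuing is therefore at most
$$Cp\log\frac nr+wC(1-p-\alpha)(L+\log n)+\kappa\alpha+K\le Cp\log\frac nr+(1-p)\,wC(L+\log n)+K,$$
where the first term is zero if $r=0$. By optimality, the stopping cost $(1-p)\kappa$ is almost surely no larger. Dividing by $(1-p)n$, we get
$$wC\Big(1-\frac{\log n}{n}\Big)\le C\,\frac rn\log\frac nr+K\,\frac{1+r}{n}.$$
For large $n$, this bounds $r/n$ away from zero. ∎

*Proof of Theorem 3.* Let $n=\ell_{m-1}$. Then $n\le L$, and $n\to\infty$ as $\rho\to0$.

For the lower bound, take any $D\in\mathcal S_k$, and let $\sigma_1$ be its first alarm, as in Step (e). Before $\sigma_1$, the state stays in $\mathbb X_1$ and the actions are those of $\pi_1$. Condition on $\mathcal F_{\sigma_1}$ and on $\sigma_1<\Gamma$. What remains of $D$ is then a controller for the problem with $p_0=0$. It begins outside $\Pi_1$ and has at most $2(m-1)+1$ switches. By (21), its cost is at least $\kappa-K$. Hence $G\ge\mathcal Q(\kappa-K)$. Applying Lemma 4 to an optimal rule for the penalty $\kappa-K$ gives $\mathcal Q(\kappa)\le\mathcal Q(\kappa-K)+O(1/n)$.

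For the upper bound, consider the stated controller, which makes at most $2m-1$ switches. Let $\eta$ be the time at which it starts the ladder. On $[\tau^\circ,\eta)$, it incurs cost only before the change. By (11) with $z=\log n$ and by Lemma 4, that cost is at most
$$K\,\mathbb E\big[(1+\log n+Z_{\tau^\circ})e^{-Z_{\tau^\circ}};\tau^\circ<\infty\big]\le\frac{K\log n}{n}.$$
At time $\eta$ we have $p_\eta\le1/n$, so (12) bounds the remaining cost by $(1-p_\eta)(\kappa+K)$. Its discounted expectation is
$$(\kappa+K)\,\mathbb E[\gamma^\eta;\eta<\Gamma]\le\kappa\,\mathbb E[\gamma^{\tau^\circ};\tau^\circ<\Gamma]+O(1/n).$$
Adding the cost incurred before $\tau^\circ$ gives $G\le\mathcal Q(\kappa)+O((\log n)/n)$. Finally, $(\log n)/n=\ell_m/\ell_{m-1}$, which absorbs the $O(\rho L)$ difference between $G$ and $\mathcal R$. ∎

*Proof of Proposition 2.* Minimizing $\widetilde{\mathcal R}$ is the variant in Lemma 4, with $\kappa=\delta_{\rm FA}/\rho$ and $n=\kappa/C-L\ge1/(K\rho)$. Hence $\mathbb P\{\tau^\star<\Gamma\}\le K\rho$, which gives $G_1\le K$.

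An optimal rule must stop once $\delta_{\rm D}p_t>\kappa(1-p_t)$, because one more step then costs more than stopping. Thus $Z_t\le L+K$ for $t<\tau^\star$. Together with (10) and $Z_\Gamma\ge-L$, this yields $G_2\le2wCL+K$. Theorem 1 with $k=1$ completes the proof. ∎
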